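# A sharp hardness threshold for Max Cut on slightly perturbed random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix $p\in(0,1)$ and $c\ge0$. Consider a random graph on $n$ vertices with a planted bisection, where edges occur with probability $p$ inside the classes and with probability $p+c\sqrt{p(1-p)\log n/n}$ between them. We show that the complexity of Max Cut on small adversarial perturbations of this graph changes at $c=2$, strictly below the threshold $c=2\sqrt2$ for recovering the bisection. For $c>2$ there is an $\varepsilon>0$ such that, with high probability, a polynomial-time algorithm finds the maximum cut even after $n^\varepsilon$ arbitrary edge changes. For rational $p$ and $c<2$, and every $\varepsilon>0$, no such algorithm exists unless $\mathrm{NP}=\mathrm{RP}$, even if edges may only be added. In particular, Max Cut is NP-hard, under randomized reductions, on $\mathcal G(n,1/2)$ with $n^\varepsilon$ edges added by an adversary who sees the graph.

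## 1 Introduction

Max Cut is NP-hard in the worst case [11], but it becomes easy on random graphs that contain a sufficiently pronounced planted cut. Results of this kind, for Max Cut and for Min Bisection, go back to Dyer and Frieze [8] and Boppana [5]. Bollobás and Scott [4] gave a linear-time algorithm, based on repeated majority votes, which succeeds when the probabilities $p$ inside the classes and $r$ between them satisfy $r-p\ge C\sqrt{p\log n/n}$. They conjectured that it withstands an adversary who strengthens the planted cut, as the semidefinite algorithm of Feige and Kilian [9] does.

We shall work with two classes of equal size and with fixed $p$, and write
$$r=p+\Delta,\qquad \Delta=c\sqrt{p(1-p)\log n/n}.$$
The algorithms above find the optimal cut by finding the planted one, and the limit of that approach is known. Mossel, Neeman and Sly [15] showed that the planted bisection can be recovered exactly for $c>2\sqrt2$, and not for $c<2\sqrt2$. For the sparse case see also Abbe, Bandeira and Hall [1] and Hajek, Wu and Xu [12].

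This does not settle the optimization problem, as Schuster and Liśkiewicz [19] point out. Coja-Oghlan [6] found optimal bisections in sparse graphs where they differ from the planted one (see also [7]), but for dense graphs his condition again asks that $c$ be a large constant. On the negative side, Gamarnik and Kızıldağ [10] proved average-case hardness for the partition function of the Sherrington–Kirkpatrick spin glass, and Huang and Sellke [14] showed that low-degree algorithms cannot find its stable local optima. Neither result concerns the optimum itself. Blum and Spencer [3] and Feige and Kilian [9] proved NP-hardness results for semirandom colouring and independent set problems, using adversaries that may alter a large part of the graph.

In this paper we locate the point at which Max Cut becomes hard, for algorithms that tolerate a very small number of corrupted edges. The threshold is $c=2$. Above it, majority votes find the maximum cut, although for $c<2\sqrt2$ this is not the planted cut. Below it, adding $n^\varepsilon$ edges to the $\Theta(n^2)$ random ones makes the problem NP-hard, for every $\varepsilon>0$. The case $c=0$ is the ordinary random graph $\mathcal G(n,p)$.

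The obstacle to proving hardness is that so few edges cannot detach even one vertex from the random graph. A typical vertex prefers its side of the maximum cut by a margin of order $\sqrt n$ or more, so a small instance written on typical vertices has no effect. We show that there are, on each side, about $u^2$ vertices with margin at most $u$, for some $u$ that is an arbitrarily small power of $n$. A dense gadget on these vertices is stronger than everything that holds them in place.

The exponent $2$ is the one predicted for Sherrington–Kirkpatrick ground states by Thouless, Anderson and Palmer [20] and Palmer and Pond [18], where the phenomenon is called a pseudogap; see Müller and Wyart [16]. Our upper bounds on the number of such vertices develop their stability argument. Our lower bound uses a switching on triangles that changes a single margin, together with Harris's inequality [13] and an argument in the spirit of the isolation lemma of Mulmuley, Vazirani and Vazirani [17]. Replacing the vertices of a hard instance by large groups is a standard device; see, for instance, [2].

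We do not prove that Max Cut is hard on the unperturbed random graph, and we do not treat $c=2$. Our adversary sees the graph and is unrestricted in the direction of its changes, so it is not the helpful adversary of [4, 9].

The results are stated in section 2, and section 3 contains some lemmas. The algorithm is analysed in section 4, the vertices of small margin are counted in section 5, and hardness is deduced in section 6. Logarithms are natural unless a base is shown, and we omit integer parts where they do not matter.

## 2 The algorithm and the reduction

Throughout, $p\in(0,1)$ and $c\ge 0$ are fixed, $n$ is even and large, and $G$ is the random graph above. It has vertex set $V=[n]$, adjacency matrix $A$ and planted classes $V_+,V_-$. A *cut* is a vector $\sigma\in\{\pm1\}^V$, considered up to sign, and $e(\sigma)$ is the number of edges between its two sides. The planted cut is $\pi$. We write $J$ for the all-ones matrix and put $\operatorname{sgn}0=1$.

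The algorithm starts from a spectral estimate and then takes votes. The first votes are centred, so that they approach $\pi$. The last are not, and they lead to the maximum cut.

**Algorithm A** (Vote($p,Q$)).

**Input:** *A graph $G'$ with adjacency matrix $A'$.*
**Output:** *A cut of $G'$.*

**Step 0.** Let $\bar A'=A'-p(J-I)$. Compute, to within $1/n$, a unit eigenvector for its least eigenvalue, and let $x$ be the vector of signs.

**Step 1.** Repeat $\lceil\log_2n\rceil$ times: replace $x$ by $-\operatorname{sgn}(\bar A'x)$.

**Step 2.** Repeat $Q$ times: replace $x$ by $-\operatorname{sgn}(A'x)$. Output $x$.

**Theorem 1.** *Let $c>2$. There are constants $Q$ and $\varepsilon>0$ such that, with probability $1-o(1)$, the following holds. Every graph $G'$ obtained from $G$ by adding or deleting at most $n^\varepsilon$ edges has a unique maximum cut, and Algorithm A finds it in polynomial time.*

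Say that a randomized algorithm is *$\varepsilon$-robust at $G$* if, for every $G'$ obtained from $G$ by adding at most $n^\varepsilon$ edges, it returns a maximum cut of $G'$ with probability at least $2/3$. Our main result is the following.

**Theorem 2.** *Let $p\in(0,1)$ and $c\in[0,2)$ be rational, and let $\varepsilon>0$. Suppose that some randomized polynomial-time algorithm is $\varepsilon$-robust at $G$ with probability at least $1/2$, for all large even $n$. Then $\mathrm{NP}=\mathrm{RP}$.*

Rationality is needed only so that $G$ can be sampled.

The *margin* of a vertex $i$ in a cut $\sigma$ is $\ell_i=-\sigma_i(A\sigma)_i$, the number of edges lost by moving $i$ across. In a maximum cut all margins are nonnegative. Let $N_+(u)$ and $N_-(u)$ count the vertices of margin at most $u$ on the two sides, and put
$$N(u)=N_+(u)+N_-(u),\qquad N_*(u)=\min\{N_+(u),N_-(u)\}.$$

**Theorem 3.** *Let $0\le c<2$, $\delta>0$ and $0<\varepsilon<(4-c^2)/24$. With probability $1-o(1)$, every maximum cut of $G$ satisfies*
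$$N_*(u)\ge u^{2-\delta}\quad\text{for some integer }u\in[n^\varepsilon,n^{3\varepsilon}],$$
*and $N_*(u)=O(u^2\log n)$ for all $u\ge n^\varepsilon$.*

The reduction calls the supposed algorithm twice: once to locate these vertices, and once to solve an instance written on them.

**Algorithm B** (Embed($\varepsilon$)).

**Input:** *A graph $\Gamma$ with $K$ vertices, and an algorithm as in Theorem 2.*
**Output:** *A cut of $\Gamma$.*

**Step 0.** Fix a rational $\varepsilon_1$ with $0<\varepsilon_1\le\min\{\varepsilon/12,(4-c^2)/25\}$, and take an even $n$ of order $K^{10/\varepsilon_1}$ with $n^{\varepsilon_1}\ge K^{10}$. Sample $G$, and run the given algorithm on it to obtain a cut $\sigma$.

**Step 1.** Find an integer $u\in[n^{\varepsilon_1},n^{3\varepsilon_1}]$ with $N_*(u)\ge u^{1.9}$, or report failure. Let $g=\lfloor u^{1.9}/K\rfloor$. Take $Kg$ vertices of margin at most $u$ from each side of $\sigma$, and divide them into $2K$ groups of size $g$.

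**Step 2.** Let $\Gamma'$ consist of two disjoint copies of $\Gamma$, and index the groups by its vertices. For each edge of $\Gamma'$, add to $G$ all missing edges between the two corresponding groups. Run the given algorithm on the resulting graph $G'$ to obtain a cut $\tau$.

**Step 3.** Let $x_a$ be the proportion of group $a$ on the positive side of $\tau$. Round the coordinates of $x$ to $0$ or $1$, one at a time, without decreasing
$$\Psi(x)=\sum_{ab\in E(\Gamma')}\big(x_a(1-x_b)+x_b(1-x_a)\big).$$
Output the resulting cut of the first copy of $\Gamma$.

## 3 Lemmas

We use the standard inequalities of Hoeffding, Chernoff, Berry–Esseen and Davis–Kahan, and the usual bound on the norm of a random matrix; all can be found in [21]. Put
$$\theta=\sqrt{\log n/n},\qquad \omega=\log\log n,\qquad \bar A=A-p(J-I).$$
In Lemmas 8 and 9 and Corollary 10, $\varepsilon\in(0,1)$ is an arbitrary fixed number. The letter $C$, and implied constants, may depend on $p$, $c$ and the other fixed parameters.

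Given a cut $\sigma$, let $a_{ij}=-\sigma_i\sigma_j\bar A_{ij}$. Write $a(S,T)=\sum_{i\in S,j\in T}a_{ij}$, $\ell(S)=\sum_{i\in S}\ell_i$ and $\sigma(S)=\sum_{i\in S}\sigma_i$. If $\sigma^S$ is obtained by moving the vertices of $S$ across, then the loss $\kappa(S)=e(\sigma)-e(\sigma^S)$ satisfies
$$\kappa(S)=\ell(S)-a(S,S)+p\big(\sigma(S)^2-|S|\big).\tag{1}$$
Let $h_i$ be the margin of $i$ in the planted cut. We call $G$ *typical* if

* **(T1)** $\|A-\mathbb EA\|\le C\sqrt n$;
* **(T2)** every degree is within $C\theta n$ of $pn$, and every $|h_i|\le C\theta n$;
* **(T3)** $|a(S,T)|\le C|T|\sqrt{|S|\log n}$ for every cut and all $S,T$ with $|S|\le|T|$.

For large $C$, the graph is typical with probability $1-O(n^{-30})$. For (T3), apply Hoeffding's inequality to each of the at most $(2n+1)^{2|T|}$ choices of sets and signs; the mean is at most $\Delta|S||T|$ in absolute value.

In a typical graph, $\bar A$ is a matrix of norm $O(\sqrt n)$ plus a matrix with entries in $[0,\Delta]$. Hence, if $\pi_D$ denotes $\pi$ restricted to $D$,
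$$\|\bar A\pi_D\|^2=O(n|D|)\qquad\text{whenever }|D|=O(n/\log n).\tag{2}$$
Also, every maximum cut of a typical graph has
$$|\sigma(V)|=O(\theta n).\tag{3}$$
Indeed, its larger side $P$ satisfies $0\le\ell(P)=a(P,V)-p|P|(|\sigma(V)|-1)$, and (T3) applies.

**Lemma 4.** *Let $c>0$, and let $X$ be the difference of independent variables $\mathrm{Bin}(n_1,r)$ and $\mathrm{Bin}(n_2,p)$, where $n_1,n_2=n/2+O(\sqrt n)$. For fixed $\eta\in[0,1)$ and any $y=O(\sqrt n)$,*
$$\mathbb P(X\le\eta\Delta n/2+y)\le n^{-(1-\eta)^2c^2/8+o(1)},\qquad \mathbb P(X=y)\le n^{-1/2-c^2/8+o(1)}.$$

*Proof.* For $\lambda=o(1)$ we have $\mathbb Ee^{-\lambda X}=\exp(-\lambda\mathbb EX+(1+o(1))\lambda^2p(1-p)n/2)$. Taking $\lambda=(1-\eta)\Delta/(2p(1-p))$ gives the first bound. For the second, take $\eta=0$ and write $\mathbb P(X=y)=e^{\lambda y}\,\mathbb Ee^{-\lambda X}\,\mathbb P_\lambda(X=y)$, where $\mathbb P_\lambda$ is the tilted law. By the Berry–Esseen inequality, $\mathbb P_\lambda(X=y)=O(n^{-1/2})$. □

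**Lemma 5.** *Let $c>0$ and $\alpha>\max\{0,1-c^2/8\}$. There is $\eta>0$ such that, with probability $1-O(n^{-30})$, the set $B=\{i:h_i\le\eta\Delta n/2\}$ has size at most $n^\alpha$, and every cut $\sigma$ with $e(\sigma)\ge e(\pi)-n^{1/3}$ differs from $\pi$ or $-\pi$ in $O(n^\alpha)$ places.*

*Proof.* Choose $\eta$ with $\alpha'=1-(1-\eta)^2c^2/8<\alpha$. The planted margins of any fixed number $k$ of vertices become independent if we ignore the pairs among them. So Lemma 4 gives $\mathbb E\binom{|B|}k\le n^{k\alpha'+o(1)}$. Markov's inequality with $k$ large gives the bound on $|B|$.

Now let $G$ be typical and $\sigma=\pi^D$, where $d=|D|\le n/2$. The loss $e(\pi)-e(\pi^D)$ has mean at least $\Delta nd/4$, and by (T1) it is within $Cn\sqrt d$ of its mean. Hence $d=O(\Delta^{-2})=O(n/\log n)$. With respect to the cut $\pi$ we then have $a(D,D)\le C\sqrt n\,d+\Delta d^2=O(\sqrt n\,d)$, so (1) gives $\sum_{i\in D}h_i=O(\sqrt n\,d)$. By (T2) this sum is at least $\eta\Delta n(d-|B|)/2-C\theta n|B|$. Therefore $d=O(|B|)$. □

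We now introduce the switching. Fix a cut $\tau$. A pair of vertices is *good* if it is an edge across $\tau$ or a non-edge inside a side, and *bad* otherwise. Let $q_e$ be $p$ if the pair $e$ crosses $\tau$, and $1-p$ if not. Define
$$g_e=\frac{\mathbf 1[e\text{ good}]}{q_e}=1+\frac{a_e}{q_e},\qquad b_e=\frac{\mathbf 1[e\text{ bad}]}{1-q_e}=1-\frac{a_e}{1-q_e},$$
with $g_{ii}=b_{ii}=1$. Then $g_e-b_e=a_e/(p(1-p))$. The matrices $(g_{ij}-1)$ and $(b_{ij}-1)$ are obtained from $\bar A$ by multiplying each of four blocks by a constant. So, in a typical graph and for every cut,
$$\text{each is a matrix of norm }O(\sqrt n)\text{ plus a matrix with entries }O(\Delta).\tag{4}$$

Consider a triangle with *apex* $v$ and *base* $jj'$. It is *low* if $vj,vj'$ are bad and $jj'$ is good, and *high* if $vj,vj'$ are good and $jj'$ is bad. *Raising* changes a low triangle into a high one, and *lowering* is the reverse. Raising increases $\kappa(S)$ by $2$ if $S$ separates $v$ from both $j$ and $j'$, and otherwise leaves it unchanged. In particular, it increases $\ell_v$ by $2$ and changes no other margin. Put
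$$\Lambda^-(v;jj')=b_{vj}b_{vj'}g_{jj'},\qquad\Lambda^+(v;jj')=g_{vj}g_{vj'}b_{jj'}.$$
These are the indicators of the low and high states, divided by their probabilities in $\mathcal G(n,p)$.

Order all cuts once and for all, and let $\sigma(G)$ be the first maximum cut of $G$, normalized so that vertex $1$ is positive. If $\sigma(G)=\tau$, then this remains true after raising a triangle or making a bad pair good, since no $\kappa(S)$ decreases.

**Lemma 6.** *Fix a cut $\tau$ and several families, each consisting of $m$ edge-disjoint triangles with specified apexes. Let $D$ be the average over the families of $\sum(\Lambda^--\Lambda^+)$. Let $\mathcal U$ be an event that is preserved by raising any of these triangles. Then, for $z\ge C\Delta m$,*
$$\mathbb P(\mathcal U,\ D\ge z)\le\mathbb P(\mathcal U)\,e^{-z^2/(Cm)}.$$

*Proof.* Consider one family, with sum $D'$. Condition on which of its triangles are in one of the two states low and high, and on all pairs outside those triangles. What remains is a set of independent two-valued variables. In these, $\mathcal U$ is increasing and $D'$ is decreasing. Each term of $D'$ is bounded and has conditional mean $O(\Delta)$.

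Harris's inequality [13] states that an increasing and a decreasing function of independent variables have nonpositive covariance. Together with Hoeffding's lemma it gives, for $\lambda\ge0$,
$$\mathbb E[e^{\lambda D'};\,\mathcal U]\le\mathbb P(\mathcal U)\,e^{Cm(\lambda^2+\lambda\Delta)}.$$
By convexity the same holds for $D$. Now optimize over $\lambda$. □

**Lemma 7.** *Let $G$ be typical and fix any cut. Let $X,T,W\subset V$ with $|X|\le|T|$ and $|W|\ge n/2$. If $\phi_{ij}=O(1)$ and $f,f'\in\{g,b\}$, then*
$$\frac1{|W|}\sum_{i\in X,\,j\in T,\,w\in W}\phi_{ij}f_{iw}f'_{jw}=\sum_{i\in X,\,j\in T}\phi_{ij}+O\big(|T|\sqrt{|X|}+\Delta|X||T|\big).$$

*Proof.* By (4), at a cost of $O(\Delta|X||T|)$ we may replace $f$ and $f'$ by $1+M$ and $1+M'$, where $M,M'$ have norm $O(\sqrt n)$. Expand the product. The linear terms are handled by $\sum_{i\in X}|(M\mathbf 1_W)_i|=O(n\sqrt{|X|})$ and the corresponding bound for $T$. The $X\times T$ matrix with entries $\sum_{w\in W}M_{iw}M'_{jw}$ has norm $O(n)$ and rank at most $|X|$. Its Frobenius norm is therefore $O(n\sqrt{|X|})$, and Cauchy–Schwarz bounds the remaining term. □

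Lemma 8 says that vertices of small margin cannot repel each other strongly. Lemma 9 says that, without such repulsion, too many of them would let us improve the cut.

**Lemma 8.** *With probability $1-O(n^{-20})$ the following holds for $\sigma(G)$, for all $u\geq 0$ and all $m\ge n^\varepsilon$ with $\Delta^2m\le1$. Let $S,T$ be equal or disjoint sets, each consisting of at most $m$ vertices of margin at most $u$. Let $N'$ be the number of vertices of margin at most $u+3\sqrt m$ on the sides that meet $S\cup T$. Then*
$$a(S,T)\ge-Cm^{3/2}\log(2+N'/m).$$

*Proof.* Fix integers $m,u,b\le n$, a choice of sides, a cut $\tau$, and sets $S,T$ in those sides. Let $F$ be the set of pairs between $S$ and $T$, and let $a(F)=\sum_{e\in F}a_e$. Let $\mathcal B(v)$ be the event that $\sigma(G)=\tau$, that $N'\le b$, and that all margins in $S\cup T$ are at most $v$.

Tilt the law of $G$ by $e^{a(F)/\sqrt m}$. The tilted law is obtained by making each bad pair of $F$ good independently, with probability at most $e^{1/\sqrt m}-1$. With probability at least $1/2$, no margin rises by more than $3\sqrt m$, and so $a(F)$ rises by at most $3m^{3/2}$. By Jensen's inequality, the density of the tilted law is at most $\exp((a(F)+\Delta m^2)/\sqrt m)\le\exp(a(F)/\sqrt m+m)$. Hence
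$$\mathbb P\big(\mathcal B(u),\ a(F)\le-zm^{3/2}\big)\le2e^{-(z-4)m}\,\mathbb P\big(\mathcal B(u+3\sqrt m)\big).$$
A given graph lies in $\mathcal B(u+3\sqrt m)$ for at most $(e(1+b/m))^{2m}$ choices of $(\tau,S,T)$. Taking $z=C\log(2+b/m)$, the sum over all these choices is at most $e^{-m}$. Finally, sum over $m,u,b$ and the sides. □

**Lemma 9.** *There is a constant $C_0$ with the following property. Let $\sigma$ be a maximum cut of a typical graph, and let $X,Y$ be sets on opposite sides whose margins are at most $u$. Suppose that*
$$n^\varepsilon\le k\le|X|/2,\qquad z\ge10,\qquad e^{C_0z^2}\le k^{1/4},\qquad y_0:=|Y|e^{-C_0z^2}\ge2k.$$
*Put $\xi=z/(20\sqrt k)$, and suppose that*

1. $a(X,X)\ge-\xi|X|^2$;
2. $a(j,X)\ge-\xi|X|$ *for every* $j\in Y$;
3. $a(Y',Y')\ge-\xi|Y'|^2$ *for every* $Y'\subset Y$ *with* $|Y'|\ge y_0$.

*Then $u\ge z\sqrt k/2$.*

*Proof.* Form $X'$ by keeping each vertex of $X$ independently with probability $\varphi=k/|X|$. For $j\in Y$, the sum $a(j,X')$ has mean at least $-z\sqrt k/20$ and variance $\Theta(k)$. By the Berry–Esseen inequality, if $C_0$ is large then
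$$\mathbb P\big(a(j,X')\ge z\sqrt k\big)\ge2e^{-C_0z^2}.$$

The sum $a(X',X')$ has mean at least $-\xi k^2$. By (T3), $\sum_{i\in X}a(i,X)^2\le|X|\sum_{i\in X}|a(i,X)|=O(|X|^{5/2}\sqrt{\log n})$. So its variance is
$$O\Big(\varphi^3\sum_{i\in X}a(i,X)^2+\varphi^2|X|^2\Big)=O(k^{5/2}\sqrt{\log n}).$$
By Chebyshev's inequality, with probability $1-o(k^{-1/4})$ both $k'=|X'|\in[k/2,2k]$ and $a(X',X')\ge-\xi k^2-k^{3/2}$. We can therefore choose $X'$ with these two properties so that $Y'=\{j\in Y:a(j,X')\ge z\sqrt k\}$ has size at least $y_0$.

By averaging, $Y'$ has a subset $Y''$ of size $k'$ with $a(Y'',Y'')\ge-\xi k'^2$. The set $S=X'\cup Y''$ has $\sigma(S)=0$, so (1) gives
$$0\le\kappa(S)\le2k'u-2k'z\sqrt k+\xi k^2+k^{3/2}+\xi k'^2.$$
Dividing by $2k'$ gives $u\ge z\sqrt k-2\xi k-\sqrt k\ge z\sqrt k/2$. □

**Corollary 10.** *Let $\sigma$ be a maximum cut of a typical graph. Let $X,Y_0$ be sets of size $m\ge n^{2\varepsilon}$ on opposite sides, with margins at most $u$, and let $1\le L\le\log n$. Suppose that $a(X,X)$, $a(Y',X)$ and $a(Y',Y')$ are at least $-Lm^{3/2}$ for every $Y'\subset Y_0$. Then $m=O(L^2u^2)$.*

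*Proof.* Let $Y$ be the half of $Y_0$ on which $a(j,X)$ is largest. Applying the hypothesis to the other half shows that $a(j,X)\ge-3L\sqrt m$ on $Y$. Lemma 9 now applies with $z=10$ and $k=m/(CL^2)$, for large $C$. □

## 4 Proof of Theorem 1

Choose $Q\ge2$ so large that $\varepsilon=1/(2Q+4)$ satisfies $c^2/8>1/2+4\varepsilon$. We assume that $G$ is typical and satisfies Lemma 5 with $\alpha=1/2-3\varepsilon$.

We compare the algorithm with an ideal process, which starts from $\pi$ and postpones close votes. Put $d_t=n^{1/2-t\varepsilon}$, so that $d_Q=n^{2\varepsilon}$. Let $y^0=\pi$ and $U_0=V$. For $1\le t\le Q$, let
$$U_t=\{i\in U_{t-1}:|(Ay^{t-1})_i|\le d_t\}.$$
Set $y^t_i=-\operatorname{sgn}(Ay^{t-1})_i$ for $i\in U_{t-1}\setminus U_t$, and $y^t_i=y^{t-1}_i$ otherwise. Every vertex outside $B$ leaves at time $1$ and keeps its planted value.

**Claim 1.** *With probability $1-o(1)$, $|U_t|\le d_tn^{-3\varepsilon}$ for $1\le t\le Q$. In particular, $U_Q=\emptyset$.*

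*Proof of Theorem 1.* We have $\mathbb E\bar A=\Delta(J-\pi\pi^T)/2$ and $\|\bar A'-\mathbb E\bar A\|=O(\sqrt n)$. By the Davis–Kahan inequality, after Step 0 the vector $x$, or its negative, differs from $\pi$ in $O(\Delta^{-2})=O(n/\log n)$ places. We choose the sign of $\pi$ accordingly.

Suppose that $x=\pi^D$ with $|D|=O(n/\log n)$. Then
$$(\bar A'x)_i=-\pi_ih_i-2(\bar A\pi_D)_i+O(n^\varepsilon).$$
By (2), the next vote in Step 1 disagrees with $\pi$ on $O(|D|/\log n)$ vertices outside $B$. So the number of disagreements becomes at most $|B|+|D|/2$, and at the end of Step 1 it is $O(n^\alpha)$.

Call $x$ *$t$-accurate* if it agrees with $y^t$ outside $U_t$ and differs from $\pi$ in at most $d_1/10$ places. Thus Step 2 starts from a $0$-accurate vector.

Suppose that $x$ is $(t-1)$-accurate, and that $x'_i=-\operatorname{sgn}(A'x)_i$ whenever $(A'x)_i\ne0$. Let $i\in U_{s-1}\setminus U_s$ with $s\le t$. Then $x$ differs from $y^{s-1}$ in at most $d_s/10$ places. For $s=1$ this is part of the definition, and for $s>1$ the differences lie in $U_{s-1}$, so Claim 1 applies. Hence
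$$|(A'x)_i-(Ay^{s-1})_i|\le d_s/5+n^\varepsilon<d_s<|(Ay^{s-1})_i|,$$
and $x'_i=y^t_i$. It follows that $x'$ agrees with $y^t$ outside $U_t$, and with $\pi$ outside $B$. So $x'$ is $t$-accurate, and the algorithm outputs $y^Q$.

Now let $\sigma$ be any maximum cut of $G'$. In $G$ it has size at least $e(\pi)-n^\varepsilon$, so by Lemma 5 it is $0$-accurate after a choice of sign. Since no single move improves $\sigma$, the previous paragraph applies with $x=x'=\sigma$ for each $t$. Hence $\sigma=y^Q$. □

*Proof of Claim 1.* Fix $i$ and $t$. Let $B'$ be the set of vertices whose planted margin in $G-i$ is at most $d_1+1$; thus $B'\subset B$. Condition on $G-i$ and on the pairs between $i$ and $B'$, and suppose that $|B'|\le\sqrt n$.

Modify the process so that $i$ never leaves. The vertices outside $B'\cup\{i\}$ leave at time $1$ with their planted values, and all pairs meeting $B'$ are known. So the modified process is determined by the conditioning. If $i\in U_t$, it agrees with the true process up to time $t-1$.

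Consequently, $i\in U_t$ forces $-\pi_i\sum_{j\notin B'}A_{ij}\pi_j$ into a known interval of length $2d_t$, at distance $O(\sqrt n)$ from $0$. By Lemma 4,
$$\mathbb E\big[|U_t|;\ |B|\le\sqrt n\big]\le d_tn^{1/2-c^2/8+o(1)}\le d_tn^{-4\varepsilon}.$$
The claim follows from Markov's inequality. □

## 5 Proof of Theorem 3

In this section $0\le c<2$, and margins refer to $\sigma=\sigma(G)$ unless we say otherwise. We state five claims, deduce the theorem, and then prove the claims. In the claims, $\varepsilon\in(0,1)$ is any fixed number.

The idea is to start from a scale at which vertices of small margin are plentiful, and to push one of them down by lowering triangles. The only obstruction is a rival cut of almost the same size. We show that rivals are rare enough for the whole descent to cost a factor $n^{o(1)}$ in probability.

The first claim supplies the starting scale, and is the only one that needs $c<2$. Put $\lambda=6\sqrt n(\log n)^{1/4}$.

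**Claim 2.** *With probability $1-o(1)$, $N_*(\lambda)\ge n^{1-c^2/8-o(1)}$.*

**Claim 3.** *With probability $1-O(n^{-20})$ the following hold for all integers $u\ge n^\varepsilon$.*

*(a) $N_*(u)=O(u^2\log n)$, and this is true of every maximum cut.*

*(b) If $\Delta u\le1$ and $R=N(u)/u^2\ge e^{\omega^3}$, then $N_*(u)=O(u^2/\log R)$.*

*(c) If $\Delta u\le1/\log n$, then $N_*(u)=O(\omega^6u^2)$.*

Call a nonempty set $S$ with $|S|\le n/2$ *tight* if $\kappa(S)\le1$, or if $\kappa(S)=2$ and $\sigma^S$ precedes $\sigma$ in our order. Lowering a triangle changes $\sigma(G)$ exactly when a tight set separates its apex from both base vertices. The *level* of $S$ is the least power of two that is at least $\max\{C_1\sqrt{|S|},\,20\ell(S)/|S|\}$. Here $C_1\ge1$ is a constant chosen in the proof of the next claim.

**Claim 4.** *With probability $1-O(n^{-20})$, every tight set of size $s\ge n^{2\varepsilon}$ and level $u$ contains at least $s/3$ vertices of margin at most $u$ on each side, and satisfies*
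$$u=O(\sqrt{s\log n}),\qquad(1+\theta u)N_*(2u)\le s(\log n)^{2/3}.$$

Let $\beta_v$ be the average, over all bases $jj'$, of
$$\Lambda^+(v;jj')\cdot\mathbf 1[\text{lowering this triangle changes }\sigma(G)].$$
A *margin event* is an event determined by $\sigma(G)$ and the vector of margins. It is *increasing at $v$* if it is preserved when $\ell_v$ is increased and everything else is held fixed.

**Claim 5.** *Let $\mathcal U$ be a margin event that is increasing at $v$, and put $Z(y)=\mathbb P(\mathcal U,\ \ell_v=y)$. For $0\le y=O(\theta n)$,*
$$\mathbb E[\beta_v;\ \mathcal U,\ \ell_v=y]\le Z(y)-Z(y-2)+O\big(\theta Z(y)+\theta Z(y-2)+n^{-20}\big),\tag{5}$$
*with equality up to the same error if $\mathcal U$ does not depend on $\ell_v$. For $1\le u=O(\theta n)$,*
$$\mathbb E[\beta_v;\ \mathcal U,\ \ell_v\le u]\le C(1/u+\theta)\,\mathbb P(\mathcal U,\ \ell_v\le2u)+O(n^{-19}).\tag{6}$$

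**Claim 6.** *Let $\mathcal U$ be a margin event that is increasing at all vertices, with at most one exception. For $u_0\ge1$, the probability that $\mathcal U$ holds and some tight set of size at least $n^{2\varepsilon}$ has level at least $u_0$ is at most*
$$(\log n)^{3/4}\,\mathbb P(\mathcal U)/u_0+O(n^{-15}).$$

*Proof of Theorem 3.* We use the claims with $\varepsilon/4$ in place of $\varepsilon$. The upper bound is Claim 3(a).

By Claim 6 applied to the whole space, with probability $1-o(1)$ there is no tight set of size $n^{\varepsilon/2}$ or more. Every maximum cut then differs from $\sigma$ in fewer than $n^{\varepsilon/2}$ places, and so its margins differ from those of $\sigma$ by at most $2n^{\varepsilon/2}$ at all other vertices. Put $t_0=n^\varepsilon$ and $t=n^{3\varepsilon}/2$. If $\sigma$ has $N_*(u)\ge u^{2-\delta/2}$ for some $u\in[t_0,t]$, then every maximum cut satisfies the theorem at $\lfloor2u\rfloor$. Renaming $\delta$, it suffices to show that for each fixed $\delta\in(0,1)$ the event
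$$\mathcal B:\quad N_*(u)<u^{2-\delta}\ \text{ for all }u\in[t_0,t]$$
has probability $o(1)$.

Let $t^*$ be the least number of the form $2^jt$, $j\ge0$, with
$$N_*(t^*)\ge t^*\,t^{1-\delta/2}.$$
Since $3\varepsilon<1/2-c^2/8$, Claim 2 shows that with probability $1-o(1)$ it exists and is at most $2\lambda$. On $\mathcal B$ we have $t^*\ge2t$, and some side $\varsigma$ has $N_\varsigma(t)<t^{2-\delta}$. Fix one of the $O(\log n)$ possible pairs $(t^*,\varsigma)$, and let $\mathcal B'$ be the corresponding part of $\mathcal B$.

For a vertex $i$, let $\mathcal U_i$ be the event that $\sigma_i=\varsigma$ and that, when $i$ is left out of the counts,
$$N_\varsigma(t)\le t^{2-\delta},\qquad N_*(u)\le2u^{2-\delta/2}\quad\text{for all }u\in[t_0,t^*/2].$$
This margin event is increasing at every vertex and does not depend on $\ell_i$. By the minimality of $t^*$, on $\mathcal B'$ it holds for every $i$ on side $\varsigma$. Put $Z_i(y)=\mathbb P(\mathcal U_i,\ \ell_i=y)$.

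Suppose that $G$ is typical and satisfies Claim 4, that $\mathcal U_i$ holds, and that $\ell_i=y\in[t/2,t^*]$. There are two kinds of tight set $S$.

* If $|S|\ge t_0^2$, then its level $u$ is at least $t_0$, and Claim 4 gives $N_*(u)\ge u^2/(C\log n)$. So $\mathcal U_i$ forces $u>t^*/2$.
* If $|S|<t_0^2$, then each $v\in S$ satisfies $2\ge\kappa(S)\ge\kappa(S\setminus\{v\})+\ell_v-2|S|$. So $\ell_v\le2t_0^2+2<t/2$, and in particular $i\notin S$. Lowering any triangle with apex $v$ and base outside $S$ changes $\sigma(G)$, so $\beta_v\ge1/2$ by (7) below.

A set of the second kind can obstruct a triangle with apex $i$ only by containing its base. Therefore
$$\beta_i\le C\cdot\mathbf 1[\text{some tight set of size}\ge t_0^2\text{ has level}>t^*/2]+\frac Cn\sum_{v\ne i,\ \ell_v\le\theta n}\beta_v.$$
The event $\mathcal U_i\cap\{\ell_i=y\}$ is increasing at every $v\ne i$. Claim 6, and (6) with $u=\theta n$, now give
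$$\mathbb E[\beta_i;\ \mathcal U_i,\ \ell_i=y]\le Cx\,Z_i(y)+O(n^{-15}),\qquad x=(\log n)^{3/4}/t^*+\theta.$$
By the equality case of (5),
$$Z_i(y-2)\ge(1-Cx)Z_i(y)-O(n^{-15}).$$

Since $t^*\le2\lambda$, we have $xt^*=O((\log n)^{3/4})$. Iterating, whenever $t/2\le y'\le y\le t^*$ and $y-y'$ is even,
$$Z_i(y)\le n^{o(1)}\big(Z_i(y')+n^{-14}\big).$$
Average this over $y'\in[t/2,t]$ of the right parity, and sum over $y\in(t,t^*]$ and over $i$. We obtain
$$\sum_i\mathbb P(\mathcal U_i,\ t<\ell_i\le t^*)\le n^{o(1)}\frac{t^*}t\sum_i\mathbb P(\mathcal U_i,\ \ell_i\le t)+O(n^{-10}).$$

In any graph, at most $t^{2-\delta}+1$ vertices $i$ satisfy both $\mathcal U_i$ and $\ell_i\le t$. So the right-hand side is at most $n^{o(1)}t^*t^{1-\delta}$. The left-hand side is at least
$$\mathbb P(\mathcal B')\big(t^*t^{1-\delta/2}-t^{2-\delta}\big)\ge\mathbb P(\mathcal B')\,t^*t^{1-\delta/2}/2.$$
Hence $\mathbb P(\mathcal B')\le n^{o(1)}t^{-\delta/2}$. Summing over $(t^*,\varsigma)$ completes the proof. □

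It remains to prove the claims.

*Proof of Claim 2.* If $c=0$, then (T1) gives $\ell(V)\le a(V,V)+pn=O(n^{3/2})$. So all but $o(n)$ vertices have margin at most $\lambda$, and (3) finishes the proof.

Let $c>0$ and $\lambda_0=\lambda/6$. For $x=1,2$, put
$$m_x=\frac n2\,\Phi\Big(\frac{x\lambda_0-\Delta n/2}{\sqrt{p(1-p)n}}\Big)=n^{1-c^2/8+o(1)},$$
where $\Phi$ is the normal distribution function. Then $m_2/m_1\to\infty$. Since $c^2/8<1/2$, the Berry–Esseen inequality shows that the expected number of vertices with $h_i\le x\lambda_0$ in either planted class is $(1+o(1))m_x$. Two such events share a single pair, which affects each probability by $O(n^{-1/2})$, so their covariance is $O(1/n)$. By Chebyshev's inequality, all four counts are $(1+o(1))m_x$ with probability $1-o(1)$.

By Lemma 5 we may choose signs so that $\sigma=\pi^D$ with $|D|=O(n/\log n)$, and so that $\mu=p\,\sigma(V)\ge0$. The latter means that $|D\cap V_-|\ge|D|/2$. We have
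$$(A\sigma)_i=-\pi_ih_i+\mu+f_i,\qquad f=-2\bar A\pi_D+2p\pi_D.$$
By (2), the set $E=\{i:|f_i|\ge\lambda_0\}$ has size $O(|D|/\sqrt{\log n})$.

If $i\in(D\cap V_-)\setminus E$, then $\sigma_i=1$, so $(A\sigma)_i\le0$ and $h_i\le\lambda_0$. It follows that $|D|\le3m_1$, and hence $|D\cup E|=o(m_2)$.

If $\mu>3\lambda_0$, then every $i\in V_+\setminus E$ with $h_i\le2\lambda_0$ has $(A\sigma)_i>0$, and so lies in $D$. This is impossible, so $\mu\le3\lambda_0$.

Each planted class therefore contains $(1+o(1))m_2$ vertices outside $D\cup E$ with $\lambda_0<h_i\le2\lambda_0$. These lie on their planted side and have margin at most $6\lambda_0=\lambda$. □

*Proof of Claim 3.* We assume that $G$ is typical and satisfies Lemma 8. Part (a) follows from Corollary 10 with $L=C\sqrt{\log n}$, by (T3).

For (b) we need one more estimate. Given $u$ and a side, let $T$ consist of the vertices of margin at most $u$ on that side, keeping only the first $\lfloor n/4\rfloor$ if there are more. For $i$ on the other side, put $W_i=V\setminus(T\cup\{i\})$ and
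$$D_i=\frac1{|W_i|}\sum_{j\in T,\,w\in W_i}\big(\Lambda^-(i;jw)-\Lambda^+(i;jw)\big).$$
Matching $T$ into $W_i$ by cyclic shifts expresses $D_i$ as an average over families of $|T|$ edge-disjoint triangles with apex $i$. The event that $\sigma(G)$ and $T$ take given values is preserved by raising these triangles. Apply Lemma 6 to each such event, and sum. With probability $1-O(n^{-20})$ we get $D_i\le C\sqrt{|T|\log n}$ for all $u$, both sides and all $i$.

Now let $u,R$ be as in (b). Put $m=C_2u^2/\log R$, where $C_2$ is a large constant, and suppose that $N_*(u)\ge m$. Note that $n^\varepsilon\le m/2$ and $m\le u^2$. Let $T$ be taken on the side with more vertices of margin at most $u$, so that $|T|\ge u^2R/5$. Let $X$ be a set of $m$ such vertices on the other side.

By (a), the side of $X$ has $O(u^2\log n)$ vertices of margin at most $4u$, since the side of $T$ has more than this. Lemma 8 therefore gives
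$$a(X,X)\ge-C\omega m^{3/2}.$$

By Lemma 7 with $W=V\setminus T$ (the terms $w=i$ are negligible),
$$\sum_{i\in X}D_i=-\frac{a(X,T)}{p(1-p)}+O(|T|\sqrt m).$$
Since $|T|\ge m\log n$, it follows that $a(X,T)\ge-C|T|\sqrt m$. Let $Y$ consist of the $|T|/\log n$ vertices $j\in T$ with the largest values of $a(j,X)$. By (T3), $a(Y,X)\le|T|\sqrt m$. So the average of $a(j,X)$ over $T\setminus Y$ is at least $-C\sqrt m$, and therefore
$$a(j,X)\ge-C\sqrt m\quad\text{for all }j\in Y.$$

Take $k=m/2$ and $z^2=\varepsilon\log R/(4C_0)$ in Lemma 9. Then $e^{C_0z^2}=R^{\varepsilon/4}\le k^{1/4}$ and $y_0\ge m\log n$. Also $\xi\sqrt m$ is at least a constant multiple of $\omega^{3/2}$. Conditions 1 and 2 of the lemma have just been checked, and condition 3 follows from (T3). We obtain
$$u^2\ge z^2m/8=\varepsilon C_2u^2/(32C_0),$$
which is false for large $C_2$. This proves (b).

For (c), suppose that $N_*(u)\ge m=C_3\omega^6u^2$, and put $v=\lceil4\sqrt m\rceil$. Then $\Delta v\le1$. We must have $N(v)\le v^2e^{\omega^3}$, as otherwise (b) would give $N_*(v)=O(m/\omega^3)<m$. By Lemma 8, Corollary 10 applies with $L=C\omega^3$, where $C$ does not depend on $C_3$. This is a contradiction for large $C_3$. □

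*Proof of Claim 4.* We first show that, for suitable constants $C_1$ and $c_1>0$, the following holds with probability $1-O(n^{-20})$.

> $(*)$ Let $n^{2\varepsilon}\le s\le n/2$ and $\Delta^2s\le1$, and let $u\ge C_1\sqrt s$ be an integer. If a set $S$ of size $s$ has $\ell(S)\le su$ and $a(S,S)\ge su/100$, then $N(v)>se^{c_1uv/s}$ for some integer $v\ge u$.

Fix $s$, $u$, a cut $\tau$ and a set $S$, and put $\gamma=c_1u/s$. Let $\mathcal U$ be the event that $\sigma(G)=\tau$, that $\ell(S)\le su$, and that $N(v)\le se^{\gamma v}$ for all integers $v\ge u$. It is preserved by raising any triangle whose apex is outside $S$.

Label $S$ by $1,\dots,s$, and $V\setminus S$ by the residues modulo $n-s$. For each residue $x$, the triangles with base $ij\subset S$ and apex $i+j+x$ are edge-disjoint. Let $D$ be the average in Lemma 6 for these families. By Lemma 7, in a typical graph
$$D=\frac{a(S,S)}{2p(1-p)}+O(s^{3/2}).$$
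If $C_1$ is large, then $a(S,S)\ge su/100$ implies $D\ge su/100$. So Lemma 6 gives
$$\mathbb P\big(\mathcal U,\ G\text{ typical},\ a(S,S)\ge su/100\big)\le e^{-c_2u^2}\,\mathbb P(\mathcal U),$$
where $c_2>0$ does not depend on $C_1$ or $c_1$.

We next count the pairs $(\tau,S)$ for which a given graph lies in $\mathcal U$. The bound on $N$ gives
$$\sum_ie^{-2\gamma\ell_i}=\int_0^\infty2\gamma e^{-2\gamma v}N(v)\,dv\le3se^{\gamma u}.$$
So the number of $s$-sets with $\ell(S)\le su$ is at most
$$e^{2\gamma su}(3se^{\gamma u})^s/s!\le(3e)^se^{3c_1u^2}.$$
With $c_1=c_2/12$ and $C_1$ large, this is at most $e^{c_2u^2/2}$. Summing over $\tau,S,s,u$ proves $(*)$.

Now assume $(*)$, Claim 3 and typicality, and let $S$ be tight, of size $s\ge n^{2\varepsilon}$ and level $u$. If $c>0$, Lemma 5 applies to both $\sigma$ and $\sigma^S$, so $s=O(n^\alpha)$ for some $\alpha<1$. If $c=0$ then $\Delta=0$. In either case, all the conditions on $\Delta$ in $(*)$ and Claim 3 hold below.

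By (1) and (T3),
$$\ell(S)+p\,\sigma(S)^2=O(s^{3/2}\sqrt{\log n}).$$
Hence $u=O(\sqrt{s\log n})$ and $\sigma(S)=o(s)$. At most $s/20$ vertices of $S$ have margin above $u$, which proves the first assertion of the claim.

If $u\ge2C_1\sqrt s$, then $\ell(S)>su/40$, and (1) gives $a(S,S)\ge su/50$. In this case we apply $(*)$ with $2u$. We obtain $v\ge2u$ with $N(v)>se^H$, where $H=2c_1uv/s$. Necessarily $H\le\log n$, and so $v=O(\sqrt s\log n)$.

*Case 1: $u\ge2C_1\sqrt s$ and $H\ge3\omega^3$.* Here $N(v)/v^2\ge e^{H/2}$, so Claim 3(b) gives
$$N_*(2u)\le N_*(v)=O(v^2/H)=O(s^2\log n/u^2).$$
Claim 3(c) gives $N_*(2u)=O(\omega^6u^2)$. Taking the geometric mean, $N_*(2u)=O(\omega^3s\sqrt{\log n})$. Moreover $s\le ne^{-H}$, so $\theta u\le1$.

*Case 2: otherwise.* Here $u^2=O(\omega^3s)$. So Claim 3(c) gives $N_*(2u)=O(\omega^9s)$, while $\theta u=O(\omega^{3/2}\sqrt{\log n})$.

In both cases $(1+\theta u)N_*(2u)\le s(\log n)^{2/3}$. □

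*Proof of Claim 5.* Let $G$ be typical and $\ell_v=O(\theta n)$. By (T2) and (3), each side has $n/2+O(\theta n)$ vertices, of which $pn/2+O(\theta n)$ are neighbours of $v$. So $\sum_jg_{vj}$ and $\sum_jb_{vj}$ are both $n+O(\theta n)$. Using (4) for the base pair, we find that
$$\text{the averages of }\Lambda^-(v;jj')\text{ and of }\Lambda^+(v;jj')\text{ over }jj'\text{ are }1+O(\theta).\tag{7}$$

Fix a cut $\tau$ and a base $jj'$. Raising is a bijection from the graphs in which the triangle is low to those in which it is high. It preserves probability, weighted by $\Lambda^-$ and $\Lambda^+$ respectively, up to a factor $1+O(\Delta)$.

Consider the low graphs in $\mathcal U$ with $\sigma(G)=\tau$ and $\ell_v=y-2$. Their images are high graphs in $\mathcal U$ with $\sigma(G)=\tau$ and $\ell_v=y$, for which lowering does not change $\sigma(G)$. If $\mathcal U$ does not depend on $\ell_v$, then every such graph is an image. Sum over $\tau$, average over $jj'$ and use (7). This gives (5) and its equality case.

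For (6), let $\psi$ be $1$ on $[0,u]$, decrease linearly to $0$ on $[u,2u]$, and vanish thereafter. Multiply (5) by $\psi(y)$ and sum over $y\ge0$. Since $Z$ vanishes on negative integers,
$$\sum_y\psi(y)\big(Z(y)-Z(y-2)\big)=\sum_yZ(y)\big(\psi(y)-\psi(y+2)\big)\le\frac2u\sum_{y\le2u}Z(y).\qquad\square$$

*Proof of Claim 6.* Let $G$ be typical and $S$ tight. Since $|S|\le n/2$, (4) shows that all but $O(1)$ vertices $v$ satisfy $\sum_{j\notin S}g_{vj}\ge n/4$. For such $v\in S$, lowering any triangle with apex $v$ and base outside $S$ changes $\sigma(G)$. Another application of (4) gives $\beta_v\ge1/20$.

Fix powers of two $s\ge n^{2\varepsilon}/2$ and $u=O(\theta n)$, and a side $\varsigma$. Put
$$b=\frac{2s(\log n)^{2/3}}{1+\theta u},\qquad\mathcal U'=\mathcal U\cap\{N_\varsigma(2u)\le b\}.$$
Let $Y$ be the sum of $\beta_v$ over the vertices of margin at most $u$ on side $\varsigma$, omitting the exceptional vertex. Apply (6) to $\mathcal U'\cap\{\sigma_v=\varsigma\}$ and sum over $v$. This gives
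$$\mathbb E[Y;\ \mathcal U']\le C(1/u+\theta)\,b\,\mathbb P(\mathcal U)+O(n^{-18})\le\frac{Cs(\log n)^{2/3}}u\,\mathbb P(\mathcal U)+O(n^{-18}).$$

Suppose that $G$ is typical, satisfies Claim 4 and lies in $\mathcal U$. If it has a tight set of size at least $n^{2\varepsilon}$, with size in $[s,2s)$ and level $u$, then $\mathcal U'$ holds and $Y\ge s/100$ for one of the two sides. By Markov's inequality, this has probability at most $C(\log n)^{2/3}\mathbb P(\mathcal U)/u+O(n^{-18})$.

For each $u$ there are only $O(\omega)$ possible values of $s$, because $\sqrt s\le u=O(\sqrt{s\log n})$. Summing over these and over the powers of two $u\ge u_0$ proves the claim. □

## 6 Proof of Theorem 2

We may assume that $K$ is large. Algorithm B runs in time polynomial in $K$; sampling $G$ to exponentially small error does not affect the argument. It adds at most $2u^{3.8}\le n^\varepsilon$ edges.

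With probability at least $1/2-o(1)$, the graph $G$ is typical, it satisfies Theorem 3 with parameters $\varepsilon_1$ and $\delta=1/10$, and the given algorithm is $\varepsilon$-robust at $G$. For such $G$, with probability at least $4/9$, the cut $\sigma$ is a maximum cut of $G$ and $\tau$ is a maximum cut of $G'$. Step 1 succeeds because Theorem 3 covers every maximum cut. We show that the output is then a maximum cut of $\Gamma$, whose size we denote by $M$.

Since $K\le u^{0.1}$, we have $g^2\ge u^{3.6}/4$. Let $\rho$ be any cut, and let $x(\rho)$ be its vector of proportions on the groups. By (T3), the number of added edges that cross $\rho$ is
$$(1-p)g^2\Psi(x(\rho))+O\big(K^2g^{3/2}\sqrt{\log n}\big)=(1-p)g^2\Psi(x(\rho))+O(u^3).\tag{8}$$

Define a cut $\rho$ as follows. Outside the groups it agrees with $\sigma$. On the groups it follows a maximum cut of the first copy of $\Gamma$, and the negative of that cut on the second copy. Then $\Psi(x(\rho))=2M$.

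Both $\rho$ and $\sigma$ put exactly $Kg$ of the chosen vertices on each side. Hence $\rho=\sigma^S$ for a set $S$ of chosen vertices with $\sigma(S)=0$. By (1) and (T3), the loss in $G$ is
$$\kappa(S)\le2Kgu+O\big((Kg)^{3/2}\sqrt{\log n}\big)=O(u^3).$$

In $G$, the cut $\tau$ is no larger than $\sigma$. In $G'$, it is at least as large as $\rho$. So (8) gives
$$(1-p)g^2\big(2M-\Psi(x(\tau))\big)=O(u^3),$$
and therefore $\Psi(x(\tau))>2M-1$.

The function $\Psi$ is linear in each coordinate, so the rounding in Step 3 is possible. It produces a cut of $\Gamma'$ of size greater than $2M-1$, which must be a maximum cut on both copies.

Thus Algorithm B finds a maximum cut of an arbitrary graph with probability at least $1/5$. The size of its output can be checked, and Max Cut is NP-complete [11]. Hence $\mathrm{NP}=\mathrm{RP}$. □
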